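\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\RV}{\overline{RV}}
\newcommand{\dto}{\overset{\mathrm d}{\longrightarrow}}
\newcommand{\pto}{\overset{\P}{\longrightarrow}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{ass}[theo]{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem*{hypo}{Hypothesis}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}

\begin{document}

\title{A short proof of the Gumbel limit for change-point inference\\ on volatility under noise}
\author{Claude}
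\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Bibinger and Madensoy test for volatility jumps in a noisy It\^o semimartingale by comparing spectral volatility estimates on adjacent blocks. We give a short proof of the extreme value limit theorem behind this test. The only tools are Burkholder's inequalities and the Skorokhod embedding, restarted on every block. The theorem needs a correction, because with the printed normalization the statistic diverges. We prove the corrected theorem for the same model, the same adaptive estimators and the same limit law. The correction concerns the studentization and, as a consequence, a logarithmic factor in the bias condition. Examples show that neither amendment can be dropped.

\medskip\noindent
\emph{Keywords:} Change-point analysis, Gumbel limit, microstructure noise, Skorokhod embedding, spot volatility

\noindent
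\emph{2010 MSC:} 62M10, 62G10
\end{abstract}

\section{Introduction}\label{sec:1}

A structural break in an otherwise continuous curve can be detected from the largest difference between adjacent local averages. \citet{WZ} derived the null distribution of such maxima for trends in time series, and \citet{BJV} did so for the volatility of a discretely observed It\^o semimartingale. \citet{BM}, referred to as BM below, take up the problem under microstructure noise. Their main theorem concerns a log-price
\begin{equation}\label{eq:X}
X_t=X_0+\int_0^t a_s\,ds+\int_0^t\sigma_s\,dW_s,\qquad t\in[0,1],
\end{equation}
of which one observes
\begin{equation}\label{eq:Y}
Y_{\nu/n}=X_{\nu/n}+\varepsilon_{\nu/n},\qquad \nu=0,\dots,n .
\end{equation}
They estimate the spot volatility by the spectral method of \citet{R} and \citet{AB}. Their Theorem 4.1 asserts a Gumbel limit for the largest studentized difference of adjacent estimates.\footnote{All statements about BM refer to the arXiv version. We have not compared it with the journal version or with the thesis of \citet{Ma}.}

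The proof in BM is the only one we know. It passes through four approximation propositions and imports several estimates from earlier work on spectral estimators. It ends with the strong approximations of \citet{KMT} and \citet{Sa} and a lemma of \citet{WZ}. We replace this by a direct martingale argument. The estimation error on a block is, up to a small remainder, a sum of martingale differences with nearly constant conditional variance. The Skorokhod embedding then couples these sums with independent normal variables.

The theorem cannot be proved as printed, because it is false in that form. BM use $8\eta\sigma^3$, where $\eta^2$ is the noise variance, as the variance of the estimator on one bin of width $h_n\asymp n^{-1/2}\log n$. To first order, that variance is $8\eta\sigma^3/(\sqrt n\,h_n)$, which tends to zero. Its second-order term matters for the maximum, too. We therefore studentize with the correct variance. The smaller variance also makes the bias visible slightly earlier. Under exactly the hypotheses of BM we obtain their limit law for the centered differences. For the feasible statistic we obtain it under their bias condition with one more factor $\sqrt{\log n}$, which excludes none of their block lengths of power order. Proposition \ref{prop:sharp} shows that these amendments are needed. We do not treat the extensions in BM to overlapping blocks and price jumps.

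Several ingredients are borrowed. Freezing the volatility bin by bin, summation by parts and studentization with a finite-sample variance are standard in spectral estimation, see \citet{AB}. Gaussian approximation by embedding is due to Skorokhod and, for martingales, to \citet{St}. Our last lemma is the Gaussian limit used by \citet{WZ}, which we reprove by the blocking argument of \citet{Wa}. A related program is that of \citet{JLL}, who base uniform inference on coupling spot volatility estimators with independent variables.

Section \ref{sec:2} states the assumptions and Section \ref{sec:3} defines the statistics. Section \ref{sec:4} contains the results and the ideas behind them. Complete proofs are in Section \ref{sec:5}.

\section{Testing problem and theoretical setup}\label{sec:2}

The problem is to decide from \eqref{eq:Y} whether the path of $\sigma^2$ is continuous or has a jump. The process \eqref{eq:X} is defined on a filtered space $(\Omega,\mathcal F,(\mathcal F_t),\P)$ satisfying the usual conditions, and $W$ is an $(\mathcal F_t)$-Brownian motion. The assumptions are those of Theorem 4.1 in BM.

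\begin{ass}\label{ass:X}
The drift $a$ and the volatility $\sigma$ are locally bounded, and $\sigma$ is bounded below by a positive constant.
\end{ass}

\begin{ass}\label{ass:noise}
The variables $\varepsilon_t$ are i.i.d.\ and independent of $\mathcal F_1$. They have mean zero, variance $\eta^2>0$ and finite moments of all orders.
\end{ass}

\begin{hypo}[$H_0$-$\fa$]
For a given $\fa\in(0,1]$ there is an almost surely finite random variable $L$ with $|\sigma_t-\sigma_s|\le L|t-s|^{\fa}$ for all $s,t\in[0,1]$.
\end{hypo}

BM formulate the hypothesis along stopping times tending to infinity. This is equivalent, since almost surely one of these times exceeds $1$. The volatility may depend on $W$ in an arbitrary adapted way.

\section{The statistical methods}\label{sec:3}

\subsection{The spectral estimates}

Divide $[0,1]$ into bins $[(k-1)h_n,kh_n]$, $k=1,\dots,h_n^{-1}\in\mathbb N$. We assume that, for some $C$ and all large $n$,
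\begin{equation}\label{eq:h}
1\le\rho_n:=\sqrt n\,h_n\le(\log n)^C .
\end{equation}
The choice of BM is $\rho_n\asymp\log n$. The bins are grouped into blocks
\[
\cB_i=\{i\alpha_n+1,\dots,(i+1)\alpha_n\},\qquad i=0,\dots,m_n-1,\qquad m_n=\lfloor(\alpha_nh_n)^{-1}\rfloor .
\]
As in condition (13) of BM, the integers $\alpha_n$ satisfy
\begin{equation}\label{eq:alpha}
\sqrt{\alpha_n\log n}\,(\alpha_nh_n)^{\fa}\to0\qquad\text{and}\qquad \alpha_nh_n^{\varpi}\to\infty\quad\text{for some }\varpi>0 .
\end{equation}
We mostly write $h,\rho,\alpha,m$. Put $N=nh$, which need not be an integer, and $M=\lfloor N\rfloor-1$. For frequencies $1\le j\le M$ let
\[
\Phi_{jk}(t)=\sqrt{2/h}\,\sin\big(\pi j(t/h-k+1)\big)\1_{[(k-1)h,kh]}(t),\qquad c_j=2\sqrt n\,\sin\frac{\pi j}{2N},
\]
and let $\Psi_{jk}$ be $\Phi_{jk}$ with the sine replaced by the cosine. With $\Delta_\nu f=f(\nu/n)-f((\nu-1)/n)$, set
\[
S_{jk}=\sum_{\nu=1}^n\Phi_{jk}\Big(\frac\nu n\Big)\Delta_\nu Y,\qquad
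\lambda_{jk}=\frac{c_j^2}{n}\sum_{\nu=1}^n\Psi_{jk}^2\Big(\frac{\nu-1/2}{n}\Big),\qquad
\hat\eta^2=\frac1{2n}\sum_{\nu=1}^n(\Delta_\nu Y)^2 .
\]
In the notation of BM, $\lambda_{jk}=[\varphi_{jk},\varphi_{jk}]_n/n$. For a fixed $J\in\mathbb N$, their pilot estimates and adaptive weights are
\begin{equation}\label{eq:pilot}
\tilde s_k=\frac1{\alpha J}\sum_{l=(k-\alpha)\vee0}^{(k-1)\vee(\alpha-1)}\ \sum_{j=1}^J\big(S_{jl}^2-\hat\eta^2\lambda_{jl}\big),\qquad
\hat w_{jk}=\frac{(\tilde s_k+\hat\eta^2\lambda_{jk})^{-2}}{\sum_{r=1}^M(\tilde s_k+\hat\eta^2\lambda_{rk})^{-2}},
\end{equation}
where the terms with $l=0$ vanish. Their block estimates and their test statistic are
\begin{equation}\label{eq:RV}
\RV_i=\frac1\alpha\sum_{k\in\cB_i}\sum_{j=1}^M\hat w_{jk}\big(S_{jk}^2-\hat\eta^2\lambda_{jk}\big),\qquad
\overline V_n=\max_{0\le i\le m-2}\frac{|\RV_i-\RV_{i+1}|}{\sqrt{8\hat\eta}\,|\RV_{i+1}|^{3/4}} .
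\end{equation}

\subsection{The studentization}\label{sec:stud}

To find the right denominator, suppose for a moment that $\sigma$ is constant, the drift is zero, the noise is Gaussian and $N\in\mathbb N$. Then the $S_{jk}$ are independent centered normal variables with variances $\sigma^2+\eta^2c_j^2$. The optimally weighted estimator on one bin has variance
\[
2\Big(\sum_{j=1}^M(\sigma^2+\eta^2c_j^2)^{-2}\Big)^{-1}\le\frac{2(\sigma^2+\pi^2\eta^2)^2}{\lfloor\rho\rfloor},
\]
because $c_j\le\pi j/\rho$. For $\rho\asymp\log n$ this tends to zero. The last step of the proof in BM takes its limit to be $8\eta\sigma^3$, and this is where a factor $\rho$ is lost.

We work with the corresponding infinite series,
\begin{equation}\label{eq:Q}
Q(s,e)=2\Big(\sum_{j=1}^\infty(s+e\lambda_j)^{-2}\Big)^{-1},\qquad\lambda_j=\Big(\frac{\pi j}{\rho}\Big)^2 .
\end{equation}
Differentiating the identity $\sum_{j\in\mathbb Z}(y^2+\pi^2j^2)^{-1}=y^{-1}\coth y$ gives the closed form
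\[
Q(s,e)=\frac{8s^2}{y\coth y+(y/\sinh y)^2-2},\qquad y=\rho\sqrt{s/e}.
\]
Hence, uniformly for $\sigma,\eta$ in compact subsets of $(0,\infty)$ and $\rho\ge1$,
\begin{equation}\label{eq:Qexp}
Q(\sigma^2,\eta^2)\asymp\frac1\rho\qquad\text{and}\qquad
Q(\sigma^2,\eta^2)=\frac{8\eta\sigma^3}{\rho}\Big(1+\frac{2\eta}{\sigma\rho}+O(\rho^{-2})\Big).
\end{equation}
The leading term agrees with Theorem 1 of \citet{AB}: averaging over all $h^{-1}$ bins gives their variance $8\eta\sigma^3n^{-1/2}$.

Let $\hat Q_i=Q(|\RV_i|,\hat\eta^2)$. Denote the target of $\RV_i$ by $\bar\sigma_i^2=\alpha^{-1}\sum_{k\in\cB_i}\sigma^2_{(k-1)h}$, and put $d_i=\bar\sigma_i^2-\bar\sigma_{i+1}^2$. The corrected test statistic and its centered version are
\begin{equation}\label{eq:V}
V_n^*=\max_{0\le i\le m-2}\frac{|\RV_i-\RV_{i+1}|}{\hat Q_{i+1}^{1/2}},\qquad
V_n^\circ=\max_{0\le i\le m-2}\frac{|\RV_i-\RV_{i+1}-d_i|}{\hat Q_{i+1}^{1/2}} .
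\end{equation}

\section{Asymptotic theory}\label{sec:4}

\subsection{Limit theorem under the null hypothesis}

Let $\gamma_m=(4\log m-2\log\log m)^{1/2}$, and let $V$ have the distribution function
\[
\P(V\le x)=\exp(-\pi^{-1/2}e^{-x}).
\]

\begin{theo}\label{thm}
Grant Assumptions \ref{ass:X} and \ref{ass:noise}, Hypothesis $(H_0$-$\fa)$, \eqref{eq:h} and \eqref{eq:alpha}. Then
\begin{equation}\label{eq:centered}
\sqrt{\log m_n}\,\big(\sqrt{\alpha_n}\,V_n^\circ-\gamma_{m_n}\big)\dto V .
\end{equation}
The feasible statistic satisfies
\begin{equation}\label{eq:feasible}
\sqrt{\log m_n}\,\big(\sqrt{\alpha_n}\,V_n^*-\gamma_{m_n}\big)\dto V
\end{equation}
whenever $\sqrt{\alpha_n\rho_n\log n}\,\max_i|d_i|\pto0$. In particular, \eqref{eq:feasible} holds if
\begin{equation}\label{eq:bias}
\sqrt{\alpha_n\rho_n\log n}\,(\alpha_nh_n)^{\fa}\to0 .
\end{equation}
\end{theo}

\begin{rem}
Condition \eqref{eq:bias} is the first condition in \eqref{eq:alpha} with the rate $\sqrt{\alpha_n}$ replaced by the true rate $\sqrt{\alpha_n\rho_n}$. It follows from \eqref{eq:alpha} if $\alpha_n\asymp h_n^{-\beta}$ or $\alpha_n\asymp n^\beta$, since the convergence in \eqref{eq:alpha} is then polynomially fast. Moreover, \eqref{eq:feasible} holds for every sequence satisfying \eqref{eq:alpha} if $\sigma$ is H\"older continuous of some order larger than $\fa$.
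\end{rem}

The original denominator can be kept if the rate is corrected and the bins are slightly wider.

\begin{cor}\label{cor}
Under the assumptions of Theorem \ref{thm} and \eqref{eq:bias}, if $\rho_n/\log n\to\infty$, then
\[
\sqrt{\log m_n}\,\big(\sqrt{\alpha_n\rho_n}\,\overline V_n-\gamma_{m_n}\big)\dto V .
\]
\end{cor}

Theorem 4.1 of BM states that the expression in (i) below converges in law to $V$. Part (ii) shows that inserting the factor $\sqrt{\rho_n}$ does not suffice for their bin width. Part (iii) shows that \eqref{eq:alpha} alone does not give \eqref{eq:feasible}.

\begin{prop}\label{prop:sharp}
Grant Assumptions \ref{ass:X} and \ref{ass:noise}, Hypothesis $(H_0$-$\fa)$ and \eqref{eq:alpha}, and let $\rho_n\asymp\log n$.
\begin{enumerate}
\item[(i)] In every such model, $\sqrt{\log m_n}\,(\sqrt{\alpha_n}\,\overline V_n-\gamma_{m_n})\pto-\infty$.
\item[(ii)] If $\sigma$ is a constant, then
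\[
\sqrt{\log m_n}\,\big(\sqrt{\alpha_n\rho_n}\,\overline V_n-\gamma_{m_n}\big)-\frac{2\eta\log m_n}{\sigma\rho_n}\dto V,
\]
and the subtracted term is bounded away from zero.
\item[(iii)] The choice $\sigma_t^2=1+t$, $\fa=1$, $\alpha_n=\lfloor h_n^{-2/3}(\log n)^{-1/2}\rfloor$ satisfies \eqref{eq:alpha}, but for it the left-hand side of \eqref{eq:feasible} tends to $+\infty$ in probability.
\end{enumerate}
\end{prop}

\subsection{Key ideas of the proof}

All moments exist and $\alpha$ exceeds a power of $n$. So an error in $\RV_i$ that is smaller than $\alpha^{-1/2}$ by some power of $n$ is negligible uniformly in $i$, and logarithmic factors in it need not be tracked. Three observations give every error this margin, except for the bias $d_i$, which we keep explicit.

\emph{First}, we freeze the volatility on bins, where BM freeze it on blocks. The resulting error is of order $h^{\fa}+h^{1/2}$ in each bin. This is small enough to be summed by the triangle inequality, so no It\^o expansion of $S_{jk}^2$ is needed.

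\emph{Second}, once $\hat\eta$ is replaced by $\eta$, the pilot estimate is predictable, except on the first block, where it is constant. Estimating the weights therefore costs the product of two errors of order $\alpha^{-1/2}$.

\emph{Third}, the Skorokhod embedding accepts martingale differences whose laws depend on the volatility, so no reduction to independent summands is needed. Used over all $h^{-1}$ bins at once, it would give an error of order $h^{-1/4}$ in the partial sums, which is too large for short blocks. Restarting the clock on each block reduces the error to $\alpha^{1/4}$, while a block sum has size $\alpha^{1/2}$.

\subsection{Rejection rule}

For $q\in(0,1)$ let $x_q=-\log(-\sqrt\pi\log(1-q))$. Under the conditions for \eqref{eq:feasible}, the rule
\[
\text{reject $(H_0$-$\fa)$ if}\quad \sqrt{\alpha_n}\,V_n^*\ge\gamma_{m_n}+x_q/\sqrt{\log m_n}
\]
has asymptotic size $q$. By Proposition \ref{prop:sharp}(i), the same rule with $\overline V_n$ and $\rho_n\asymp\log n$ is conservative, with asymptotic size zero.

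\section{Proofs}\label{sec:5}

\subsection{Proof of Theorem \ref{thm}}

\paragraph{Conventions.}
By the usual localization \citep[Section 4.4.1]{JP} we may assume that, for a constant $K$,
\[
|a_t|\le K,\qquad K^{-1}\le\sigma_t^2\le K,\qquad|\sigma_t-\sigma_s|\le K|t-s|^{\fa}.
\]
This applies to the last bound because the H\"older constant of $\sigma$ on $[0,t]$ is finite, adapted, nondecreasing and left-continuous in $t$. Throughout, $n$ is large. Constants, including those in $O(\cdot)$, are deterministic and do not depend on $n$ or on block, bin or frequency indices.

Put $\fb=\fa\wedge\frac12$ and $\kappa=\fa\wedge\frac14$. From \eqref{eq:h} and \eqref{eq:alpha} we get, in turn,
\begin{equation}\label{eq:orders}
N^{-1}\le n^{-1/2}\le h,\qquad(\alpha h)^{\fa}\le\alpha^{-1/2},\qquad h\le\alpha^{-3/2},\qquad h^{\fb}\le\alpha^{-1/2-\kappa}.
\end{equation}
Both $\alpha$ and $m\ge\sqrt\alpha-1$ exceed a positive power of $n$. In particular $\log m\asymp\log n$.

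For random variables $A_\iota$ and numbers $b_\iota>0$, indexed by a set of size polynomial in $n$, write $A\prec b$ or $A=O_\prec(b)$ if
\[
\P\big(\max_\iota|A_\iota|/b_\iota>n^\delta\big)\to0\qquad\text{for every }\delta>0 .
\]
This is a weak form of the stochastic domination of \citet{EKY}. Such bounds can be multiplied and summed over indices, and they absorb powers of $\log n$ and $\rho$. By Markov's inequality and a union bound, $A\prec b$ holds if $\|A_\iota\|_p\le C_p(\log n)^Cb_\iota$ for all $p\ge2$. For martingale differences $\zeta_k$ and $p\ge2$, the inequalities of Burkholder and Minkowski give
\begin{equation}\label{eq:B}
\Big\|\sum_k\zeta_k\Big\|_p\le C_p\Big(\sum_k\|\zeta_k\|_p^2\Big)^{1/2}.
\end{equation}

We have $\sum_\nu(\Delta_\nu X)^2=O_\P(1)$ and, by Chebyshev's inequality, $\sum_\nu(\Delta_\nu\varepsilon)^2=2n\eta^2+O_\P(\sqrt n)$. The Cauchy--Schwarz inequality for the cross term then gives $\hat\eta^2-\eta^2=O_\P(n^{-1/2})$, so
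\begin{equation}\label{eq:eta}
\hat\eta^2-\eta^2\prec h .
\end{equation}

Finally, let $s_k=\sigma^2_{(k-1)h}$ and $v_i=\sigma^2_{i\alpha h}$ be the squared volatilities at the start of bin $k$ and of block $i$. Let $\E_k$ denote conditional expectation given
\[
\cH_k=\mathcal F_{kh}\vee\sigma(\varepsilon_{\nu/n}:\nu/n<kh).
\]
Since $\Phi_{jk}$ vanishes at the ends of its bin, $S_{jk}$ is $\cH_k$-measurable.

\paragraph{Step 1: one bin.}

\begin{lem}\label{lem:bin}
Let $1\le j,r\le M$. Then $\lambda_{jk}\asymp\lambda_j$ and $\lambda_{jk}=\lambda_j+O(j^3h)$. Moreover,
\[
S_{jk}^2-\eta^2\lambda_{jk}=s_k+D_{jk}+R_{jk},\qquad\|D_{jk}\|_p\le C_pj^2,\qquad\|R_{jk}\|_p\le C_pj^3h^{\fb},
\]
where $(D_{jk})_k$ are $(\cH_k)$-martingale differences with
\begin{equation}\label{eq:cov}
\E_{k-1}[D_{jk}D_{rk}]=2(s_k+\eta^2\lambda_j)^2\,\1_{\{j=r\}}+O(j^3r^3h).
\end{equation}
\end{lem}

\begin{proof}
Note that $(2/\pi)^2\lambda_j\le c_j^2\le\lambda_j\le\pi^2j^2$ and $c_j^2=\lambda_j(1+O(j/N))$. On the bin, the functions $\Phi_{jk}\Phi_{rk}$ and $\Psi_{jk}\Psi_{rk}$ have integral $\1_{\{j=r\}}$. They are bounded by $2/h$ and have Lipschitz constant $O((j+r)/h^2)$. So their Riemann sums of mesh $1/n$, with or without the terms at the two ends of the bin, equal
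\begin{equation}\label{eq:riemann}
\1_{\{j=r\}}+O((j+r)/N).
\end{equation}
Hence $\lambda_{jk}=\lambda_j(1+O(j/N))$. For the lower bound on $\lambda_{jk}$, use $2\cos^2x=1+\cos2x$. A sum of cosines along an arithmetic progression with step $2\pi j/N$ has modulus at most $1/\sin(\pi j/N)\le N/2$. Thus $\lambda_{jk}\ge c_j^2(N-1-N/2)/N$.

Summation by parts gives
\begin{equation}\label{eq:parts}
S_{jk}=\sum_{\nu=1}^n\big(\Phi_{jk}(\nu/n)\,\Delta_\nu X-\varepsilon_{(\nu-1)/n}\,\Delta_\nu\Phi_{jk}\big).
\end{equation}
Here $n^{-1/2}|\Phi_{jk}|$ and $|\Delta_\nu\Phi_{jk}|$ are $O(jN^{-1/2})$. Let $I_k$ be the set of $\nu$ for which $[(\nu-1)/n,\nu/n]$ lies in bin $k$, and define
\[
U_{jk}=\sum_{\nu\in I_k}\big(\sigma_{(k-1)h}\Phi_{jk}(\nu/n)\,\Delta_\nu W-\varepsilon_{(\nu-1)/n}\,\Delta_\nu\Phi_{jk}\big),\qquad D_{jk}=U_{jk}^2-\E_{k-1}U_{jk}^2 .
\]
The difference $S_{jk}-U_{jk}$ consists of at most two boundary terms of \eqref{eq:parts} and of
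\[
\int g(t)a_t\,dt+\int g(t)(\sigma_t-\sigma_{(k-1)h})\,dW_t ,
\]
where $g$ is a deterministic step function supported in the bin, with $|g|\le\sqrt{2/h}$. The Burkholder--Davis--Gundy inequality and \eqref{eq:B} yield
\begin{equation}\label{eq:freeze}
\|S_{jk}-U_{jk}\|_p\le C_p\big(jN^{-1/2}+h^{1/2}+h^{\fa}\big)\le C_p'jh^{\fb},\qquad\|U_{jk}\|_p\le C_pj .
\end{equation}

Given $\cH_{k-1}$, the variable $U_{jk}$ is a linear form $\sum_ub_{ju}\zeta_u$ in at most $2N$ independent standardized variables, namely $\sqrt n\,\Delta_\nu W$ and $\varepsilon_{(\nu-1)/n}/\eta$ for $\nu\in I_k$. Its coefficients are $O(jN^{-1/2})$. For $\nu\in I_k$ we have $\Delta_\nu\Phi_{jk}=n^{-1/2}c_j\Psi_{jk}((\nu-\frac12)/n)$, so \eqref{eq:riemann} gives
\begin{equation}\label{eq:UU}
\E_{k-1}[U_{jk}U_{rk}]=(s_k+\eta^2\lambda_j)\1_{\{j=r\}}+O\big(jr(j+r)/N\big).
\end{equation}
Together with \eqref{eq:freeze}, this proves the bounds on $D_{jk}$ and on
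\[
R_{jk}=(S_{jk}^2-U_{jk}^2)+(\E_{k-1}U_{jk}^2-s_k-\eta^2\lambda_{jk}).
\]
Expanding the squares of the two linear forms gives
\[
\E_{k-1}[D_{jk}D_{rk}]=2\big(\E_{k-1}[U_{jk}U_{rk}]\big)^2+\sum_u(\E\zeta_u^4-3)\,b_{ju}^2b_{ru}^2 .
\]
The last sum is $O(j^2r^2/N)$, so \eqref{eq:cov} follows from \eqref{eq:UU}.
\end{proof}

\paragraph{Step 2: the estimated weights.}
Define $w_j(s)=\frac12Q(s,\eta^2)(s+\eta^2\lambda_j)^{-2}$, so that $\sum_{j\ge1}w_j(s)=1$. If $s$ and $e$ change by factors in $[t^{-1},t]$, so does every $s+e\lambda_j$. Therefore
\begin{equation}\label{eq:scale}
\frac{s'}s,\ \frac{e'}e\in[t^{-1},t]\quad\Longrightarrow\quad\frac{Q(s',e')}{Q(s,e)}\in[t^{-2},t^2],\quad\frac{w_j(s')}{w_j(s)}\in[t^{-4},t^4].
\end{equation}
Also $w_j(s)\le(s+\eta^2\lambda_1)^2(\eta^2\lambda_j)^{-2}$. For $s,s'\in\mathcal K:=[1/(2K),2K]$ it follows that
\begin{equation}\label{eq:w}
w_j(s)\le C\rho^4j^{-4},\qquad|w_j(s)-w_j(s')|\le C\rho^4j^{-4}|s-s'| .
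\end{equation}

\begin{lem}\label{lem:weights}
We have
\[
\RV_i-\bar\sigma_i^2=\frac1\alpha\sum_{k\in\cB_i}\sum_{j=1}^Mw_j(v_i)D_{jk}+O_\prec(\alpha^{-1/2-\kappa}).
\]
\end{lem}

\begin{proof}
Let $\check s_k$ be the pilot estimate \eqref{eq:pilot} with $\hat\eta$ replaced by $\eta$, projected onto $\mathcal K$. By Lemma \ref{lem:bin}, \eqref{eq:B} and \eqref{eq:orders}, both before and after the projection,
\begin{equation}\label{eq:pilotbound}
\|\check s_k-v_i\|_p\le C_p\big(\alpha^{-1/2}+h^{\fb}+(\alpha h)^{\fa}\big)\le C_p'\alpha^{-1/2},\qquad k\in\cB_i .
\end{equation}
So with probability tending to one the projection is inactive for all $k$, and \eqref{eq:eta} gives $\tilde s_k-\check s_k\prec h$.

Put $x_j=\tilde s_k+\hat\eta^2\lambda_{jk}$ and $y_j=\check s_k+\eta^2\lambda_j$. By Lemma \ref{lem:bin}, $x_j-y_j\prec j^3h$ and $x_j^{-1},y_j^{-1}\prec j^{-2}$. Hence $x_j^{-2}-y_j^{-2}\prec j^{-3}h$. The sums $\sum_{j\le M}x_j^{-2}$ and $\sum_{j\ge1}y_j^{-2}$ thus differ by $O_\prec(h+M^{-3})=O_\prec(h)$. Their reciprocals are at most $x_1^2\prec1$ and $y_1^2\prec1$. Consequently
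\[
\hat w_{jk}\prec j^{-4},\qquad\hat w_{jk}-w_j(\check s_k)\prec j^{-3}h .
\]
Since $\sum_{j\le M}\hat w_{jk}=1$ and $\sum_{j\le M}j^{-1}\prec1$, Lemma \ref{lem:bin} and \eqref{eq:eta} now give
\[
\sum_{j=1}^M\hat w_{jk}(S_{jk}^2-\hat\eta^2\lambda_{jk})=s_k+\sum_{j=1}^Mw_j(\check s_k)D_{jk}+O_\prec(h^{\fb}).
\]
In view of \eqref{eq:orders}, it remains to show that
\begin{equation}\label{eq:plug}
\sum_{k\in\cB_i}\big(w_j(\check s_k)-w_j(v_i)\big)D_{jk}\prec j^{-2},
\end{equation}
for then these terms contribute $O_\prec(\alpha^{-1})$ to $\RV_i$.

If $i\ge1$, then $\check s_k$ is $\cH_{k-1}$-measurable, so the summands are martingale differences. By \eqref{eq:w}, \eqref{eq:pilotbound} and H\"older's inequality, their $L^p$-norms are at most $C_p\rho^4j^{-2}\alpha^{-1/2}$. Now \eqref{eq:B} gives \eqref{eq:plug}. If $i=0$, then $\check s_k=\check s_1$ throughout the block. The sum is the product of $w_j(\check s_1)-w_j(v_0)\prec j^{-4}\alpha^{-1/2}$ and $\sum_{k\in\cB_0}D_{jk}\prec j^2\alpha^{1/2}$, which again gives \eqref{eq:plug}.
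\end{proof}

\paragraph{Step 3: Gaussian coupling.}
We use the Skorokhod embedding for martingales in the following form, see \citet{St} and \citet[Theorem A.1]{HH}. Let $(\xi_k)$ be a finite sequence of square-integrable martingale differences. On some filtered probability space there are a Brownian motion $B$ and finite stopping times $0=T_0\le T_1\le\cdots$ such that the increments $\xi_k'=B(T_k)-B(T_{k-1})$ have the same joint law as the $\xi_k$, and $\tau_k=T_k-T_{k-1}$ satisfies
\begin{equation}\label{eq:skor}
\E\big[\tau_k\,\big|\,(\xi_l',\tau_l)_{l<k}\big]=\E\big[(\xi_k')^2\,\big|\,(\xi_l')_{l<k}\big],\qquad\E\tau_k^p\le C_p\,\E|\xi_k|^{2p}\quad(p\ge1).
\end{equation}

\begin{lem}\label{lem:coupling}
Let $Q_i=Q(v_i,\eta^2)$. On an extension of the probability space there are, for each $n$, independent standard normal variables $Z_0,\dots,Z_{m-1}$ with
\[
\sqrt{\alpha/Q_i}\,\big(\RV_i-\bar\sigma_i^2\big)=Z_i+O_\prec(\alpha^{-\kappa}).
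\]
\end{lem}

\begin{proof}
For $k\in\cB_i$ put $\xi_k=Q_i^{-1/2}\sum_{j\le M}w_j(v_i)D_{jk}$. These are martingale differences, and $\|\xi_k\|_p\le C_p\rho^{9/2}$ by \eqref{eq:Qexp} and \eqref{eq:w}. By \eqref{eq:cov} and the definition of $w_j$,
\[
\E_{k-1}\xi_k^2=\sum_{j=1}^Mw_j(v_i)\Big(\frac{s_k+\eta^2\lambda_j}{v_i+\eta^2\lambda_j}\Big)^2+O(\rho^9h\log^2n)=1+O(\alpha^{-1/2}).
\]
The last equality uses \eqref{eq:orders}, $s_k-v_i=O((\alpha h)^{\fa})$ and $\sum_{j>M}w_j(v_i)=O(\rho^4h^3)$. By the tower property, the same estimate holds given $(\xi_l)_{l<k}$.

Embed $(\xi_k)$ as above. Let $\ell_i=\sum_{k\in\cB_i}\tau_k$ be the time spent on block $i$. Center each $\tau_k$ at its conditional mean and apply \eqref{eq:skor} and \eqref{eq:B}. This gives $\ell_i-\alpha\prec\alpha^{1/2}$.

Take Brownian motions $\tilde B_0,\tilde B_1,\dots$, independent of each other and of everything else, and restart the clock on each block:
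\[
B_i(t)=B\big(T_{i\alpha}+(t\wedge\ell_i)\big)-B(T_{i\alpha})+\tilde B_i\big((t-\ell_i)^+\big),\qquad t\ge0 .
\]
By the strong Markov property, $B_i$ is a Brownian motion independent of the $\sigma$-field generated by the past at time $T_{i\alpha}$ and by $\tilde B_0,\dots,\tilde B_{i-1}$. The processes $B_0,\dots,B_{i-1}$ are measurable with respect to this $\sigma$-field. Hence the variables $Z_i=\alpha^{-1/2}B_i(\alpha)$ are independent and standard normal.

Fix $\delta>0$. With probability tending to one, $|\ell_i-\alpha|\le n^\delta\alpha^{1/2}$ for all $i$. By Brownian scaling, the oscillation of $B_i$ on $\{t\ge0:|t-\alpha|\le n^\delta\alpha^{1/2}\}$ has $L^p$-norm at most $C_pn^{\delta/2}\alpha^{1/4}$. As $\delta$ is arbitrary,
\[
\alpha^{-1/2}\sum_{k\in\cB_i}\xi_k'=\alpha^{-1/2}B_i(\ell_i)=Z_i+O_\prec(\alpha^{-1/4}).
\]
To return to the original space, draw $(Z_i)$ from its conditional law given $(\xi_k')$, evaluated at $(\xi_k)$. The claim now follows from Lemma \ref{lem:weights} and $Q_i^{-1}\prec1$.
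\end{proof}

\paragraph{Step 4: the Gaussian maximum.}

\begin{lem}\label{lem:gumbel}
Let $Z_0,Z_1,\dots$ be independent standard normal variables. For $x\in\mathbb R$ put $u=\gamma_m+x/\sqrt{\log m}$ and $\mu=\pi^{-1/2}e^{-x}$. As $m\to\infty$,
\[
\P\Big(\max_{i\le m-2}|Z_{i+1}-Z_i|\le u\Big)\to e^{-\mu},\qquad
\P\Big(\max_{i\le m-2}(Z_{i+1}-Z_i)\le u\Big)\to e^{-\mu/2}.
\]
\end{lem}

\begin{proof}
Let $A_i=\{|Z_{i+1}-Z_i|>u\}$. Since $u^2/4=\log m-\frac12\log\log m+x+o(1)$,
\[
\P(A_i)\sim\frac{2}{u\sqrt\pi}\,e^{-u^2/4}\sim\frac\mu m .
\]
On $A_0\cap A_1$, one of $Z_0-Z_2$ and $Z_0-2Z_1+Z_2$ exceeds $2u$ in modulus. Their variances are at most $6$, so $\P(A_0\cap A_1)\le4e^{-u^2/3}=o(1/m)$. Non-adjacent events are independent, so every intersection of two distinct events has probability $o(1/m)$.

Fix $q\ge2$. Discard every $q$th event and an incomplete last group. This changes the probability that no event occurs by at most $\mu/q+o(1)$. There remain $m/q+O(1)$ independent groups of $q-1$ events. By Bonferroni's inequalities, the union of each group has probability $(q-1)\mu/m+o(1/m)$. So the probability that none of the remaining events occurs tends to $e^{-\mu(1-1/q)}$. Now let $q\to\infty$. In the one-sided case $\P(A_i)$ is halved and the argument is the same.
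\end{proof}

\paragraph{Conclusion.}
We have $Z_i\prec1$ and $Q_i=O(1)$. By Lemma \ref{lem:coupling} and \eqref{eq:orders}, $\RV_{i+1}$ is therefore within $O_\prec(\alpha^{-1/2})$ of both $v_i$ and $v_{i+1}$. By \eqref{eq:eta} and \eqref{eq:scale}, both $Q_i/\hat Q_{i+1}$ and $Q_{i+1}/\hat Q_{i+1}$ equal $1+O_\prec(\alpha^{-1/2})$. Applying Lemma \ref{lem:coupling} once more, we obtain
\begin{equation}\label{eq:key}
\sqrt\alpha\;\frac{\RV_i-\RV_{i+1}-d_i}{\hat Q_{i+1}^{1/2}}=Z_i-Z_{i+1}+O_\prec(\alpha^{-\kappa}).
\end{equation}
The remainder is $o_\P(1/\sqrt{\log m})$ uniformly in $i$. Thus Lemma \ref{lem:gumbel} proves \eqref{eq:centered}.

By \eqref{eq:Qexp}, with probability tending to one, $\hat Q_{i+1}\asymp1/\rho$ for all $i$. On that event
\begin{equation}\label{eq:diff}
\sqrt\alpha\,|V_n^*-V_n^\circ|\le C\sqrt{\alpha\rho}\,\max_i|d_i|\le C'\sqrt{\alpha\rho}\,(\alpha h)^{\fa}.
\end{equation}
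This proves \eqref{eq:feasible}.\qed

\subsection{Proofs of Corollary \ref{cor} and Proposition \ref{prop:sharp}}

We localize as before. In all cases $\rho\to\infty$. By \eqref{eq:Qexp}, \eqref{eq:eta} and $\RV_{i+1}-v_i\prec\alpha^{-1/2}$, uniformly in $i$,
\begin{equation}\label{eq:ratio}
\frac{(\rho\,\hat Q_{i+1})^{1/2}}{\sqrt{8\hat\eta}\,|\RV_{i+1}|^{3/4}}=1+\frac{\eta}{\rho\,\sigma_{i\alpha h}}+o_\P(\rho^{-1}).
\end{equation}
In particular, $\sqrt\rho\,\overline V_n=V_n^*\,(1+O_\P(\rho^{-1}))$.

In the setting of Corollary \ref{cor}, \eqref{eq:feasible} gives $\sqrt{\alpha\log m}\,V_n^*=O_\P(\log n)$. Replacing $V_n^*$ by $\sqrt\rho\,\overline V_n$ therefore changes the left-hand side of \eqref{eq:feasible} by $O_\P(\rho^{-1}\log n)=o_\P(1)$. This proves the corollary.

Now let $\rho\asymp\log n$.

(i) The bound in \eqref{eq:diff} tends to zero by \eqref{eq:alpha}, so \eqref{eq:centered} gives $\sqrt\alpha\,V_n^*=O_\P(\sqrt{\log n})$. Hence $\sqrt\alpha\,\overline V_n=O_\P(1)$, whereas $\gamma_m\to\infty$.

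(ii) Here $d_i=0$, so \eqref{eq:feasible} holds, and $\sqrt{\alpha\log m}\,V_n^*=(2+o_\P(1))\log m$. By \eqref{eq:ratio},
\[
\sqrt{\alpha\log m}\,\big(\sqrt\rho\,\overline V_n-V_n^*\big)=\frac{2\eta\log m}{\sigma\rho}+o_\P(1).
\]
The first term on the right is bounded away from zero because $\log m\asymp\rho$.

(iii) We have $\alpha^{3/2}h\sim(\log n)^{-3/4}$, so \eqref{eq:alpha} holds. Since $d_i=-\alpha h$, there are constants $c,c'>0$ such that, with probability tending to one,
\[
-d_i\sqrt{\alpha/\hat Q_{i+1}}\ge c'\sqrt\rho\,\alpha^{3/2}h\ge c(\log n)^{-1/4}\qquad\text{for all }i .
\]
By \eqref{eq:key} and the one-sided part of Lemma \ref{lem:gumbel},
\begin{align*}
\sqrt\alpha\,V_n^*&\ge\max_i(Z_{i+1}-Z_i)+c(\log n)^{-1/4}+o_\P\big((\log n)^{-1/2}\big)\\
&=\gamma_m+c(\log n)^{-1/4}+O_\P\big((\log n)^{-1/2}\big).
\end{align*}
Subtracting $\gamma_m$ and multiplying by $\sqrt{\log m}$ proves the claim.\qed

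\end{document}
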